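# Capacity Criteria for a Hybrid Inertial Algorithm for Split Equilibrium and Fixed Point Problems with Vanishing Resolvent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study Song's hybrid inertial algorithm for split equilibrium problems and fixed points of demimetric mappings. We drop the assumption that the resolvent parameters $r_n$ stay away from zero and keep all other hypotheses. For arbitrary positive $r_n$, we give a capacity criterion that is sufficient for strong convergence. In infinite dimension, a uniform version of it is necessary and sufficient for convergence on all well-posed problems. In infinite dimension and for monotone parameters, convergence on all problems holds exactly when $\alpha_n/r_n^2\to0$ in a weighted density sense, where $\alpha_n$ are the viscosity weights. We also obtain exact criteria, for arbitrary positive $r_n$, in finite dimension at least two and for split minimization. An example shows that, in infinite dimension, increasing the resolvent parameters can destroy convergence.

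**Keywords:** strong convergence; split equilibrium problem; demimetric mapping; vanishing resolvent parameters; capacity

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. The equilibrium problem [1] for a bifunction $F:C\times C\to\mathbb R$ has the solution set
$$EP(F)=\{x\in C: F(x,y)\ge0,\ \forall y\in C\}.$$
Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ and a mapping $S:\mathcal H_1\to\mathcal H_1$, the split equilibrium and fixed point problem asks for a point of
$$\mathrm{Sol}:=EP(F_1)\cap A^{-1}(EP(F_2))\cap \mathrm{Fix}(S).$$

Many methods for such problems use the resolvents $T_r^{F}$. Takahashi and Takahashi [2] combined a resolvent with a viscosity step. Kazmi and Rizvi [3] treated the split problem for nonexpansive $S$, and Jolaoso and Karahan [4] used a line search for demicontractive $S$. Song [5] added inertia and Tseng's correction [6], and obtained the following method for a $k$-demimetric mapping $S$ and a contraction $f$.

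---

**Algorithm 1** ([5], Algorithm 3): The hybrid inertial algorithm.

**Initialization:** Take $\zeta>0$, $l,\delta\in(0,1)$ and $x_0,x_1\in\mathcal H_1$. Write $G_n=A^*(I-T_{r_n}^{F_2})A$.

**Step 1.** Put $u_n=x_n+\mu_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=T_{r_n}^{F_1}(u_n-\lambda_nG_nu_n)$, where $\lambda_n$ is the first of $\zeta,\zeta l,\zeta l^2,\dots$ for which
$$\lambda_n\|G_ny_n-G_nu_n\|\le\delta\|u_n-y_n\|.$$

**Step 3.** Put $z_n=y_n-\lambda_n(G_ny_n-G_nu_n)$.

**Step 4.** Put $g_n=\alpha_nfx_n+(1-\alpha_n)z_n$ and $x_{n+1}=(1-\beta_n)g_n+\beta_nSg_n$.

---

We omit the stopping test, since we study the infinite sequence. The main theorem of [5] states that $x_n\to q$, where $q=P_{\mathrm{Sol}}fq$, under the conditions

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1-k$;
- (C3) $\mu_n\in[0,1]$ and $\mu_n\|x_n-x_{n-1}\|=o(\alpha_n)$;
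- (C4) $\liminf r_n>0$.

On the other hand, vanishing parameters are known to work in related methods. Brézis and Lions [7] proved weak convergence of the proximal point algorithm when $\sum r_n^2=\infty$, and when $\sum r_n=\infty$ for subdifferentials; see [8] for a Halpern-type version. The recent preprint [9] treats a viscosity iteration for equilibrium and split fixed point problems with vanishing resolvent parameters. It proves convergence under scale conditions, covers some unbounded parameter ratios, and shows that its exponents are sharp. Thus, thresholds of ratio type are not new.

Motivated by these works, we ask which individual sequences $\{\alpha_n\}$, $\{r_n\}$ make Algorithm 1 converge under (C1)–(C3). We obtain necessary and sufficient conditions in four settings:

- all well-posed problems, when $\dim\mathcal H_1=\infty$ (Theorem 1);
- all problems, when $2\le\dim\mathcal H_1<\infty$ (Theorem 1);
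- all problems, when $\dim\mathcal H_1=\infty$ and $\{\sqrt{\alpha_n}\}$, $\{\min(r_n,1)\}$ have bounded variation (Corollary 1);
- all split minimization problems, when $\mathcal H_1\ne\{0\}$ (Theorem 2).

For general problems and irregular sequences in infinite dimension, we prove a sufficient condition and a necessary condition that differ only in the uniformity of one bound.

Our capacity is modeled on those used for embedding theorems by Maz'ya [10]. The comparison of weak limits goes back to Opial [11]. The idea of moving a vector at small cost by projections onto a cone appears in Hundal's counterexample [12].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t^\pm=\max\{\pm t,0\}$. An interval of indices means a finite set of consecutive positive integers.

**Definition 1.** Let $k<1$. A mapping $S$ with $\mathrm{Fix}(S)\neq\emptyset$ is *$k$-demimetric* if
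$$\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2$$
for all $x$ and all $p\in\mathrm{Fix}(S)$. The mapping $I-S$ is *demiclosed at zero* if $p_i\rightharpoonup p$ and $p_i-Sp_i\to0$ imply $Sp=p$.

Every bifunction below satisfies, for all $x,y,z$ in its underlying set:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** ([13]; [5], Lemma 8). *For every $r>0$ and every $x$, there is a unique $w=T_r^Fx\in C$ such that*
$$rF(w,p)+\langle x-w,w-p\rangle\ge0,\quad\forall p\in C.$$
*The mappings $T_r^F$ and $I-T_r^F$ are firmly nonexpansive, and $\mathrm{Fix}(T_r^F)=EP(F)$ is closed and convex. Moreover, $\min\{r,1\}\|x-T_1^Fx\|\le\|x-T_r^Fx\|$.*

**Lemma 2** ([5,14]). *If $S$ is $k$-demimetric, then $\mathrm{Fix}(S)$ is closed and convex. For $p\in\mathrm{Fix}(S)$ and $\beta\in(0,1)$,*
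$$\|(1-\beta)x+\beta Sx-p\|^2\le\|x-p\|^2-\beta(1-k-\beta)\|x-Sx\|^2.$$

From now on, $\{\alpha_n\}$ satisfies (C1), $r_n>0$, and
$$\theta_n:=\min\{r_n,1\}.$$
For a nonnegative sequence $\sigma$, put $\sigma(J)=\sum_{n\in J}\sigma_n$. Divide $\mathbb N$ into consecutive *blocks* $I_1,I_2,\dots$, each as short as possible subject to $\alpha(I_m)\ge1$. Then $\alpha(I_m)<2$. Put
$$[\sigma]=\limsup_{m\to\infty}\sigma(I_m).$$

**Definition 2.** A set $E\subseteq\mathbb N$ is *negligible* if $\alpha(E\cap I_m)\to0$. Its *capacity* is
$$\mathrm{cap}(E)=\inf\Big\{\big[(\phi_{n+1}-\phi_n)^2+\theta_n^2\phi_n^2\big]:\ 0\le\phi_n\le1,\ \phi_n=1\text{ for }n\in E\Big\}.$$
For $L\in\mathbb N$, its *forward extension* is
$$E^L=\bigcup_{n\in E}J_L(n),\qquad J_L(n)=\{j\ge n:\theta_n+\dots+\theta_{j-1}\le L\}.$$

Changing finitely many elements of a set does not change its capacity. The following conditions will replace (C4).

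- (W$s$), for $s=1,2$: $\alpha(J_i)\to0$ for all intervals $J_i$ with $\min J_i\to\infty$ and $\sup_i\theta^s(J_i)<\infty$. Here $\theta^s(J)=\sum_{n\in J}\theta_n^s$.
- (K) Every set $E$ with $\sup_L\mathrm{cap}(E^L)<\infty$ is negligible.
- (K\*) Every set $E$ with $\mathrm{cap}(E^L)<\infty$ for each $L$ is negligible.

**Remark 1.** Clearly, (K\*) implies (K), and (W2) implies (W1). An interval either contains a block or meets at most two blocks. Hence it suffices to test (W$s$) on intervals lying in single blocks. If (W$s$) holds, then $\sum\theta_n^s=\infty$. Cutting $J$ into at most $1+\theta^s(J)$ intervals with $\theta^s$-sum at most $2$ then gives
$$\alpha(J)\le o(1)\,(1+\theta^s(J))\quad\text{as }\min J\to\infty.$$

The next lemma is a variant of Xu's lemma [15].

**Lemma 3.** *Let $a_n\ge0$ and $\tau\in(0,1]$. Suppose that $a_{n+1}\le(1-\tau\alpha_n)a_n+\alpha_nb_n$ for large $n$, where $\{b_n\}$ is bounded and $\{n:b_n>\varepsilon\}$ is negligible for every $\varepsilon>0$. Then $a_n\to0$.*

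**Proof.** The assumptions give $\varepsilon_m:=\sum_{n\in I_m}\alpha_nb_n^+\to0$. Put $A_m=a_{\min I_m}$. For large $m$, we have $A_{m+1}\le e^{-\tau}A_m+\varepsilon_m$, so $A_m\to0$. Finally, $a_n\le A_m+\varepsilon_m$ on $I_m$. $\square$

**Lemma 4.** *Assume (W1), and let $\sigma_n\ge0$ with $[\sigma]<\infty$. Then $N=\{n:\sigma(J_L(n))\ge\varepsilon\}$ is negligible for all $L$ and all $\varepsilon>0$.*

**Proof.** Cover $N\cap I_m$ by intervals $J_L(n)$, each time taking the least uncovered $n\in N\cap I_m$. These intervals are disjoint, and all but the last lie in $I_m$. Their number is therefore at most $1+\sigma(I_m)/\varepsilon$. Each has $\theta$-sum at most $L+1$, so (W1) gives $\alpha(N\cap I_m)\to0$. $\square$

## 3. Main Results

Fix the spaces, the constants $\zeta,l,\delta$, and a sequence $\{\beta_n\}\subset(0,1)$ with $\liminf\beta_n>0$. A problem is *admissible* if it satisfies the assumptions of [5]:

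- $F_1,F_2$ satisfy (A1)–(A4), $A$ is bounded and linear, and $\mathrm{Sol}\neq\emptyset$;
- $S$ is $k$-demimetric with $\limsup\beta_n<1-k$, and $I-S$ is demiclosed at zero;
- $f:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $\kappa<1$.

Algorithm 1 *solves* the problem if $x_n\to q=P_{\mathrm{Sol}}fq$ for all starting points and all $\{\mu_n\}$ satisfying (C3). Put
$$\Omega_0=C\cap A^{-1}(Q)\cap\mathrm{Fix}(S),\qquad \rho(x)=\|x-T_1^{F_1}x\|+\|Ax-T_1^{F_2}Ax\|.$$
The function $\rho$ is Lipschitz, and $\mathrm{Sol}=\{p\in\Omega_0:\rho(p)=0\}$.

**Definition 3.** An admissible problem is *well-posed* if $\mathrm{dist}(p_i,\mathrm{Sol})\to0$ for every bounded sequence $\{p_i\}\subset\Omega_0$ with $\rho(p_i)\to0$.

This holds, for instance, when the bounded subsets of $\Omega_0$ are relatively compact.

Four lemmas precede the theorem. In them, $\{x_n\}$ is generated by Algorithm 1 for an admissible problem, and (C3) holds. The letters $c,M$ denote positive constants that may change from line to line. Put $v=fq-q$, so that $\langle v,z-q\rangle\le0$ on $\mathrm{Sol}$. Also put $w_n=T_{r_n}^{F_2}Ay_n$ and
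$$D_n=\big(\|u_n-y_n\|^2+\|Ay_n-w_n\|^2+\|g_n-Sg_n\|^2+\alpha_n^2\big)^{1/2},$$
$$\Phi_n(p)=F_1(y_n,p)+\lambda_nF_2(w_n,Ap),\qquad \Delta_n(p)=\|x_{n+1}-p\|^2-\|x_n-p\|^2.$$
By (A2), $\Phi_n\le0$ on $\mathrm{Sol}$.

**Lemma 5.** *The sequences $\{x_n\},\{y_n\},\{w_n\},\{D_n\}$ are bounded. Let $\Omega=\{p\in\Omega_0:\|p-q\|\le\sup_n\|x_n-q\|\}$. For all large $n$ and all $p\in\Omega$,*
$$\|x_{n+1}-x_n\|+\|y_n-x_n\|+\|g_n-x_n\|+\|w_n-Ax_n\|+\theta_n\rho(x_n)\le MD_n,\tag{1}$$
$$\Delta_n(p)\le-cD_n^2+2r_n\Phi_n(p)+M\alpha_n,\tag{2}$$
$$\|x_{n+1}-q\|^2\le(1-(1-\kappa)\alpha_n)\|x_n-q\|^2+2\alpha_n\langle v,x_n-q\rangle+o(\alpha_n)-cD_n^2.\tag{3}$$
*If $D_{n_i}\to0$ and $x_{n_i}\rightharpoonup p$, then*
$$p\in\Omega\quad\text{and}\quad\rho(p)^2\le M\liminf_i\rho(x_{n_i}).\tag{4}$$

**Proof.** Since $G_n$ is $\|A\|^2$-Lipschitz, the line search terminates and $0<\inf\lambda_n\le\lambda_n\le\zeta$. For $p\in\Omega_0$,
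$$\|z_n-p\|^2-\|u_n-p\|^2=\|z_n-y_n\|^2-\|u_n-y_n\|^2-2\langle u_n-z_n,y_n-p\rangle.$$
Here $u_n-z_n=(u_n-\lambda_nG_nu_n-y_n)+\lambda_nA^*(Ay_n-w_n)$, and $\|z_n-y_n\|\le\delta\|u_n-y_n\|$. Applying Lemma 1 to $y_n$ and $w_n$, we get
$$\|z_n-p\|^2\le\|u_n-p\|^2-(1-\delta^2)\|u_n-y_n\|^2-2\lambda_n\|Ay_n-w_n\|^2+2r_n\Phi_n(p).\tag{5}$$
For large $n$, Lemma 2 gives
$$\|x_{n+1}-p\|^2\le\|g_n-p\|^2-c\|g_n-Sg_n\|^2.\tag{6}$$
Taking $p=q$ and using (C3), we obtain
$$\|x_{n+1}-q\|\le(1-(1-\kappa)\alpha_n)\|x_n-q\|+M\alpha_n.$$
Thus $\{x_n\}$ is bounded. The other sequences are then bounded by (5) and (6).

We have $\|u_n-x_n\|=o(\alpha_n)$ and $\|g_n-z_n\|\le M\alpha_n$. This bounds the first four terms of (1), and together with (5) and (6) it proves (2). Moreover,
$$\|(I-T_{r_n}^{F_2})Au_n\|\le\|Ay_n-w_n\|+\|A\|\|u_n-y_n\|,$$
$$\|u_n-T_{r_n}^{F_1}u_n\|\le\|u_n-y_n\|+\zeta\|A\|\|(I-T_{r_n}^{F_2})Au_n\|.$$
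Lemma 1 now gives $\theta_n\rho(u_n)\le MD_n$, which completes (1). Next,
$$\|g_n-q\|^2\le\alpha_n\kappa\|x_n-q\|^2+(1-\alpha_n)\|z_n-q\|^2+2\alpha_n\langle v,g_n-q\rangle.$$
Replacing $g_n$ by $x_n$ in the last term costs at most $M\alpha_nD_n$. By Young's inequality, this is at most a small multiple of $D_n^2$ plus $O(\alpha_n^2)$. Hence (5) and (6) give (3).

In the situation of (4), inequality (1) yields $y_{n_i}\rightharpoonup p$, $w_{n_i}\rightharpoonup Ap$ and $g_{n_i}\rightharpoonup p$. Demiclosedness gives $p\in\Omega$. For $T=T_1^{F_1}$, nonexpansiveness gives
$$\|p-Tp\|^2=\lim_i\big(\|x_{n_i}-Tp\|^2-\|x_{n_i}-p\|^2\big)\le M\liminf_i\|x_{n_i}-Tx_{n_i}\|.$$
The same argument applies to $Ax_{n_i}$ and $T_1^{F_2}$. $\square$

Summing (3) over the blocks shows that
$$[D^2]<\infty,\qquad\text{and}\qquad[D^2]=0\ \text{ if }x_n\to q.\tag{7}$$

The next lemma is the key step. It shows that the gap between the iterates and their weak limit cannot grow over intervals with bounded $\theta$-sum and vanishing dissipation.

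**Lemma 6.** *Let $J_i=[n_i,j_i]$ be intervals with $n_i\to\infty$, $\sup_i\theta(J_i)<\infty$ and $\alpha(J_i)+D^2(J_i)\to0$. Suppose that $x_{n_i}\rightharpoonup p$ and $x_{j_i}\rightharpoonup p'$. If $z\in\mathcal H_1$ satisfies $\|x_{n_i}-z\|^2-\|x_{j_i}-z\|^2\to0$, then $\|p'-z\|\ge\|p-z\|$.*

**Proof.** *Step 1: a bound that is uniform on $\Omega$.* Put $\Psi_n(u)=2\Phi_n(u)^++MD_n$, with $M$ large. For large $n$,
$$\Delta_n(u)\le\theta_n\Psi_n(u)+M\alpha_n,\quad\forall u\in\Omega.\tag{8}$$
This follows from (2) if $r_n\le1$, and from $|\Delta_n(u)|\le MD_n$ if $r_n>1$. By (A2),
$$\Psi_n(u)\le2F_1(u,y_n)^-+2\zeta F_2(Au,w_n)^-+MD_n.\tag{9}$$
A proper lower semicontinuous convex function is bounded below on bounded sets. Hence $\sup_n\Psi_n$ is finite on $\Omega$, and it is lower semicontinuous by (A4). By Baire's theorem, it is bounded on a nonempty relatively open subset of $\Omega$. Since $\Omega$ is bounded and convex, this subset contains $(1-\tau)u^*+\tau\Omega$ for some $u^*\in\Omega$ and $\tau\in(0,1)$.

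The function $\Delta_n$ is affine, so (8) gives
$$\tau\Delta_n(u)\le M(\theta_n+\alpha_n)-(1-\tau)\Delta_n(u^*),\quad\forall u\in\Omega.$$
Taking $u=u^*$ shows that $\Delta_n(u^*)\le M(\theta_n+\alpha_n)$, so the right side is nonnegative. Its last term telescopes. Therefore the numbers
$$\nu_n:=\theta_n+\sup_{u\in\Omega}\Delta_n(u)^+$$
satisfy $\nu(J_i)<T$ for some $T$ and all $i$.

*Step 2: passage to the limit.* Starting at $0$, assign consecutive half-open time segments of lengths $\nu_n$ to the indices $n=n_i,\dots,j_i-1$. Assign the rest of $[0,T]$ to $j_i$. Let $k_i(t)$ be the index assigned to $t$.

For $u\in\Omega$, consider the piecewise linear function that equals $\|x_n-u\|^2$ at the start of the segment of $n$ and is constant on the last segment. By (1), it differs from $\|x_{k_i(t)}-u\|^2$ by $o(1)$, uniformly in $t$. On the segment of $n<j_i$, its slope satisfies
$$\Delta_n(u)/\nu_n\le\min\{1,\ \Psi_n(u)+M\alpha_n/\nu_n\}.\tag{10}$$

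Take all limits in $i$ along a fixed free ultrafilter. For a sequence $\mathbf s=\{s_i\}\subset[0,T]$, let $P(\mathbf s)$ be the weak limit of $x_{k_i(s_i)}$, and put
$$h(\mathbf s)=\lim_i\|x_{k_i(s_i)}-P(\mathbf s)\|^2,\qquad H(\mathbf s)=h(\mathbf s)-\lim_is_i.$$
We identify a number $t$ with the constant sequence. The iterates lie in a bounded subset of a separable subspace, where the weak topology is metrizable. Thus $P(\mathbf s)$ is also the weak limit of a subsequence, and $P(\mathbf s)\in\Omega$ by (4). For every $u$,
$$\lim_i\|x_{k_i(s_i)}-u\|^2=h(\mathbf s)+\|P(\mathbf s)-u\|^2.\tag{11}$$
If $s_i\le s_i'$ for all $i$, the first bound in (10), with $u=P(\mathbf s)$, gives
$$\|P(\mathbf s')-P(\mathbf s)\|^2\le H(\mathbf s)-H(\mathbf s').\tag{12}$$
In particular, $H$ is nonincreasing on $[0,T]$.

*Step 3: $h(T)\le h(0)$.* Let $H$ be differentiable at $t\in(0,T)$. Put $u=P(t)$ and take $t'\in(t,T]$. Choose $s_i\in[t,t']$ maximizing $\Psi_{k_i(s)}(u)$. The second bound in (10), together with (9), (11) and weak lower semicontinuity, gives
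$$\frac{h(t')-h(t)}{t'-t}\le2F_1(u,P(\mathbf s))^-+2\zeta F_2(Au,AP(\mathbf s))^-.$$
By (12), $\|P(\mathbf s)-u\|^2\le H(t)-H(t')\to0$ as $t'\downarrow t$. The right side above therefore tends to zero by (A1) and (A4). Thus $H'\le-1$ almost everywhere. Since $H$ is nonincreasing,
$$H(T)-H(0)\le\int_0^TH'(t)\,dt\le-T,$$
that is, $h(T)\le h(0)$. Finally, (11) gives $h(0)+\|p-z\|^2=h(T)+\|p'-z\|^2$, and the lemma follows. $\square$

**Lemma 7.** *Assume (W1), and suppose that $x_n\not\to q$. Then there are $\varepsilon>0$ and a non-negligible set $E$ with the following property for every $L$. As $j\to\infty$ in $E^L$, we have $D_j\to0$, and every weak cluster point $p'$ of $x_j$ satisfies $\mathrm{dist}(p',\mathrm{Sol})\ge\varepsilon$.*

**Proof.** By (3) and Lemma 3, the set $E_0=\{n:\langle v,x_n-q\rangle>\varepsilon_0\}$ is not negligible for some $\varepsilon_0>0$. In particular, $v\ne0$.

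The set $W$ of weak cluster points of $\{x_n\}$ is separable. Choose a dense sequence $\{p_t\}_{t\ge1}$ in $P_{\mathrm{Sol}}(W)\subseteq\mathrm{Sol}\cap\Omega$. With $M$ as in (2), put, for large $n$,
$$\Lambda_n^t=(M+1)\alpha_n-\Delta_n(p_t)\ge\alpha_n+cD_n^2,\qquad\Lambda_n=\sum_{t\ge1}2^{-t}\Lambda_n^t.$$
Telescoping gives $[\Lambda]<\infty$. By Lemma 4, each set $N_L=\{n:\Lambda(J_L(n))\ge1/L\}$ is negligible. Choose $L_m\to\infty$ so slowly that $\alpha(N_{L_m}\cap I_m)\to0$, and put
$$E=E_0\setminus\bigcup_m(N_{L_m}\cap I_m).$$
Then $E$ is not negligible. For each $L$, we have $\Lambda(J_L(n))\to0$ as $n\to\infty$ in $E$. Each $J_L(n)$ is finite, so $D_j\to0$ along $E^L$.

Now let $j_i\to\infty$, $j_i\in J_L(n_i)$, $n_i\in E$ and $x_{j_i}\rightharpoonup p'$. Then $n_i\to\infty$, and we may assume that $x_{n_i}\rightharpoonup p$. Since $\Lambda([n_i,j_i])\to0$, we have
$$\|x_{n_i}-z\|^2-\|x_{j_i}-z\|^2\to0$$
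for every $z=p_t$. By density, this also holds for $z=P_{\mathrm{Sol}}p'$. For this $z$, we have $\langle v,p-z\rangle\ge\langle v,p-q\rangle\ge\varepsilon_0$. Lemma 6 gives
$$\|p'-z\|\ge\|p-z\|\ge\varepsilon_0/\|v\|=:\varepsilon.\qquad\square$$

For the necessity statements, we use the following *model problem*. Let $a,b\in\mathcal H_1$ be orthonormal, and let $Bx=\langle x,b\rangle a-\langle x,a\rangle b$. Take
$$C=\mathcal H_1,\quad Q=\mathcal H_2,\quad A=0,\quad F_1(x,y)=\langle Bx,y-x\rangle,\quad F_2=0,\quad f\equiv a,\quad\mu_n=0.$$
Let $S$ be $(-1)$-demimetric, with $I-S$ demiclosed at zero and $\mathrm{Fix}(S)=\mathbb R_+a$. This problem is admissible and well-posed, and $\mathrm{Sol}=\{0\}$. Its iterates satisfy
$$x_n=y_n+r_nBy_n,\qquad g_n=\alpha_na+(1-\alpha_n)y_n.$$

**Lemma 8.** *Consider the model problem, and let $J_i\subseteq I_{m_i}$ be intervals with $m_i\to\infty$. For each $i$, let $\gamma_n$, $n\in J_i\cup\{\max J_i+1\}$, be vectors with $\|\gamma_n\|=2$ and $\langle a,\gamma_n\rangle\ge0$. Put*
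$$d_n=\gamma_{n+1}-\gamma_n+\theta_nB\gamma_n,\qquad \omega_n=\big(\|\gamma_{n+1}-\gamma_n\|^2+\theta_n^2\|B\gamma_n\|^2\big)^{1/2}.$$
*Suppose that $\sup_i\omega^2(J_i)<\infty$. Suppose also that, for $n\in J_i$, we have $\langle a,d_n\rangle\ge0$ and $Sg_n$ is the projection of $g_n$ onto $\mathbb R_+a+\mathbb R_+\gamma_{n+1}$. If $x_n\to0$, then*
$$\sum_{n\in J_i}\alpha_n\langle a,\gamma_{n+1}\rangle\to0.$$

**Proof.** Put $s_n=\langle x_n,\gamma_n\rangle$. Projection onto the cone gives $\langle Sg_n-g_n,\gamma_{n+1}\rangle\ge0$, so $s_{n+1}\ge\langle g_n,\gamma_{n+1}\rangle$. Since $B$ is skew,
$$s_n=\langle y_n,\gamma_n-\theta_nB\gamma_n\rangle+(r_n-\theta_n)\langle By_n,\gamma_n\rangle.$$
The last term vanishes if $r_n\le1$. Otherwise it is at most $\|x_n-y_n\|\|B\gamma_n\|\le D_n\omega_n$, because $\|B\gamma_n\|$ is the norm of the component of $\gamma_n$ in $\mathrm{span}\{a,b\}$. Hence
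$$s_{n+1}-s_n\ge\alpha_n\langle a,\gamma_{n+1}\rangle-2\alpha_n\|y_n\|+\langle y_n,d_n\rangle-D_n\omega_n.$$
The vectors $\gamma_n$ have equal norms, so
$$\langle\gamma_{n+1},d_n\rangle=\tfrac12\|\gamma_{n+1}-\gamma_n\|^2+\theta_n\langle\gamma_{n+1}-\gamma_n,B\gamma_n\rangle\ge-\tfrac12\omega_n^2.$$
Write $Sg_n=ta+t'\gamma_{n+1}$ with $t,t'\ge0$. Then $2t'\le\|Sg_n\|\le\|g_n\|$, and thus $\langle Sg_n,d_n\rangle\ge-\|g_n\|\omega_n^2$. Also, $\|y_n-Sg_n\|\le MD_n$ and $\|d_n\|\le2\omega_n$. Consequently,
$$\alpha_n\langle a,\gamma_{n+1}\rangle\le s_{n+1}-s_n+2\alpha_n\|y_n\|+\|g_n\|\omega_n^2+MD_n\omega_n.$$
Sum over $J_i$. Since $x_n,y_n,g_n\to0$, the conclusion follows from (7) and the Cauchy–Schwarz inequality. $\square$

**Theorem 1.** *Under the standing assumptions of this section, let $\{r_n\}$ be any positive sequence.*

1. *If (W1) and (K\*) hold, then Algorithm 1 solves every admissible problem.*
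2. *If $\dim\mathcal H_1=\infty$, then Algorithm 1 solves every well-posed admissible problem if and only if (W1) and (K) hold.*
3. *If $2\le\dim\mathcal H_1<\infty$, then Algorithm 1 solves every admissible problem if and only if (W2) holds.*

**Proof.** *Sufficiency in parts 1 and 2.* Suppose that $x_n\not\to q$, and take $E,\varepsilon$ from Lemma 7. Put
$$\eta_L=\liminf_{j\to\infty,\ j\in E^L}\rho(x_j).$$
By (4), there is $p_L\in\Omega$ with $\mathrm{dist}(p_L,\mathrm{Sol})\ge\varepsilon$ and $\rho(p_L)^2\le M\eta_L$. Hence $\eta_L>0$ for each $L$. If the problem is well-posed, then $\inf_L\eta_L>0$.

The sequence $\phi_n=\min\{1,2\rho(x_n)/\eta_L\}$ equals $1$ at all but finitely many points of $E^L$. By (1) and the Lipschitz continuity of $\rho$, for large $n$,
$$(\phi_{n+1}-\phi_n)^2+\theta_n^2\phi_n^2\le M\eta_L^{-2}D_n^2.$$
Thus (7) gives $\mathrm{cap}(E^L)\le M\eta_L^{-2}$, with $M$ independent of $L$. This contradicts (K\*). For a well-posed problem, it also contradicts (K).

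*Sufficiency in part 3.* Put $\chi_n=\mathrm{dist}(x_n,\mathrm{Sol})$ and fix $\varepsilon>0$. By (1), (4) and compactness, there is $\eta>0$ such that $D_n\ge\eta\theta_n$ for all large $n$ with $\chi_n\ge\varepsilon$. Taking $p=P_{\mathrm{Sol}}x_n$ in (2) gives
$$\chi_{n+1}^2\le\chi_n^2-cD_n^2+M\alpha_n.$$
Let $J$ be an interval on which $\chi_n\ge\varepsilon$. By Remark 1, as $\min J\to\infty$, the total change of $\chi_n^2$ over $J$ is at most
$$M\alpha(J)-c\eta^2\theta^2(J)\le o(1)-\tfrac12c\eta^2\theta^2(J).$$
Since $\sum\theta_n^2=\infty$, we have $\chi_j<\varepsilon$ infinitely often. Starting from the last such $j\le n$, we obtain $\chi_n^2\le\varepsilon^2+M\alpha_j+o(1)$. Hence $\chi_n\to0$, and so $\limsup\langle v,x_n-q\rangle\le0$. Now (3) and Lemma 3 give $x_n\to q$.

*Necessity of (W2), and hence of (W1), when $\dim\mathcal H_1\ge2$.* Take the model problem with $S=P_{\mathbb R_+a}$. Let $J_i\subseteq I_{m_i}$ be intervals with $m_i\to\infty$ and $\theta^2(J_i)$ bounded. Lemma 8 applies with $\gamma_n=2a$. If $x_n\to0$, it gives $\alpha(J_i)\to0$. By Remark 1, this is (W2).

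*Necessity of (K) when $\dim\mathcal H_1=\infty$.* Let $E$ be non-negligible, with $\mathrm{cap}(E^L)<M$ for all $L$. We can choose blocks $J_i=I_{m_i}$, with $m_i$ strictly increasing and $\alpha(E\cap J_i)\ge c$, and sequences $\phi=\phi^{(i)}$ in $[0,1]$ such that
$$\phi=1\text{ on }E^i,\qquad\sum_{n\in J_i}\big((\phi_{n+1}-\phi_n)^2+\theta_n^2\phi_n^2\big)\le M.$$
For fixed $i$, put $N=\max J_i+1$, and define backwards
$$\xi_N=\phi_N,\qquad\xi_n=\min\{\phi_n,\ \xi_{n+1}+\theta_n\phi_n/i\},\quad n\in J_i.$$
If $\xi_{n+1}>\xi_n$, then $\xi_n=\phi_n$. Therefore $0\le\xi_n\le\phi_n$ and
$$-\theta_n\phi_n/i\le\xi_{n+1}-\xi_n\le|\phi_{n+1}-\phi_n|.\tag{13}$$
Unwinding the recursion gives
$$\xi_n=\min_{n\le j\le N}\Big(\phi_j+\frac1i\sum_{t=n}^{j-1}\theta_t\phi_t\Big).$$
Let $n\in E\cap J_i$. If $j\in E^i$, then $\phi_j=1$. Otherwise, the sum includes the whole forward extension $\{n\}^i$, on which $\phi=1$ and whose $\theta$-sum exceeds $i$. Hence $\xi_n=1$, and $\xi_{n+1}\ge1-1/i$.

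Choose $a,b,e_0,e_1,\dots$ orthonormal, and for each $i$ put
$$\gamma_n=\xi_na+\frac{\phi_n}{i}\,b+\Big(4-\xi_n^2-\frac{\phi_n^2}{i^2}\Big)^{1/2}e_i.$$
This vector is a Lipschitz function of $(\xi_n,\phi_n/i)\in[0,1]^2$, and $\|B\gamma_n\|^2\le2\phi_n^2$. So (13) gives $\sup_i\omega^2(J_i)<\infty$ and
$$\langle a,d_n\rangle=\xi_{n+1}-\xi_n+\theta_n\phi_n/i\ge0.$$

It remains to construct $S$. Let $V_n=\mathbb R_+a+\mathbb R_+\gamma_{n+1}$ for $n\in J_i$, and let $V_n=\mathbb R_+a$ for all other $n$. Run the model iteration from $x_0=x_1=e_0$, using $P_{V_n}$ in place of $S$ at step $n$. Then
$$\langle g_n,e_0\rangle=(1-\alpha_n)\langle x_n,e_0\rangle,\qquad\langle x_{n+1},e_0\rangle=(1-\beta_n)\langle g_n,e_0\rangle.$$
The numbers $\langle g_n,e_0\rangle$ are positive and strictly decreasing. Hence the points $g_n$ are distinct, and $g_n\notin V_n$. Define
$$Sg_n=P_{V_n}g_n,\qquad Sx=P_{\mathbb R_+a}x\quad\text{for }x\notin\{g_n:n\ge1\}.$$
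Then $\mathrm{Fix}(S)=\mathbb R_+a$. Since every $V_n$ contains this ray, $S$ is $(-1)$-demimetric.

To check demiclosedness, let $p_t\rightharpoonup p$ and $p_t-Sp_t\to0$. Each $g_n$ occurs only finitely often among the $p_t$. Moreover, $\gamma_n-\xi_na\rightharpoonup0$ as $i\to\infty$, for any choice of $n$. Hence $Sp_t$ is the sum of a point of $\mathbb R_+a$ and a weakly null term, and so $p\in\mathbb R_+a$.

Thus $\{x_n\}$ is a run of Algorithm 1 for a model problem. Since
$$\sum_{n\in J_i}\alpha_n\langle a,\gamma_{n+1}\rangle\ge c\,(1-1/i),$$
Lemma 8 shows that $x_n\not\to0=q$. This completes the proof. $\square$

For regular parameters, the capacity can be eliminated. Consider the condition

- (D) For every $\varepsilon>0$, the set $\{n:\alpha_n>\varepsilon\theta_n^2\}$ is negligible.

**Corollary 1.** *If (D) holds, then Algorithm 1 solves every admissible problem. The converse is true if $\dim\mathcal H_1=\infty$ and*
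$$\sum_n\big(|\theta_{n+1}-\theta_n|+|\sqrt{\alpha_{n+1}}-\sqrt{\alpha_n}|\big)<\infty.\tag{14}$$
*Condition (14) holds, in particular, when $\{\alpha_n\}$ and $\{r_n\}$ are monotone.*

**Proof.** Assume (D). For any sets $E_m\subseteq I_m$ and any $\varepsilon>0$, we have $\alpha(E_m)\le\varepsilon\theta^2(E_m)+o(1)$. Hence $\alpha(E_m)\to0$ whenever $\theta^2(E_m)$ is bounded. This gives (W2) and (K\*), so Theorem 1 applies.

Conversely, Theorem 1 gives (K). Let $E=\{n:\alpha_n>\varepsilon\theta_n^2\}$, which we may assume nonempty, and fix $L$. Put
$$t_j=\sum_{n<j}\theta_n,\qquad \chi_j=\inf_{n\in E}|t_j-t_n|,\qquad\phi_j=\min\{1,(L+1-\chi_j)^+\}.$$
Then $\phi=1$ on $E^L$. The quantity $(\phi_{j+1}-\phi_j)^2+\theta_j^2\phi_j^2$ is at most $2\theta_j^2$, and it vanishes outside $U=\{j:\chi_j<L+2\}$.

The sequence $b_j=(\theta_j-\sqrt{\alpha_j/\varepsilon})^+$ vanishes on $E$ and has bounded variation. For $j\in U$, we have $b_j\le\sum_{n:|t_n-t_j|<L+2}|b_{n+1}-b_n|$. Interchanging the sums gives
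$$\sum_{j\in U}\theta_jb_j\le(2L+5)\sum_n|b_{n+1}-b_n|<\infty.$$
Since $\theta_j^2\le\alpha_j/\varepsilon+2\theta_jb_j$, we get $\mathrm{cap}(E^L)\le4/\varepsilon$ for all $L$. By (K), $E$ is negligible. $\square$

**Remark 2.** We compare these results with earlier ones and record their limits.

- Condition (C4) implies (D), so Corollary 1 contains Theorem 2 of [5]. It also contains the ratio condition $\alpha_n=o(r_n^2)$.
- Upper bounds on ratios such as $\alpha_n/r_n^2$, whether pointwise or averaged, remain true when $r_n$ is increased. By Example 2 below, no condition with this property can characterize convergence in infinite dimension.
- Necessity refers to the demimetric class of [5]. The mapping constructed for (K) need not be continuous.
- In infinite dimension, without well-posedness and without (14), we do not close the gap between (K) and (K\*).

## 4. Application to Split Minimization Problems

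Let $\psi_1:C\to\mathbb R$ and $\psi_2:Q\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $F_i(x,y)=\psi_i(y)-\psi_i(x)$ satisfy (A1)–(A4), and $EP(F_i)=\mathrm{Argmin}(\psi_i)$. For differentiable functions, their resolvents are those used in Theorem 3 of [5]. For this class, no capacity condition is needed.

**Theorem 2.** *Under the standing assumptions of Section 3, let $\mathcal H_1\neq\{0\}$ and let $\{r_n\}$ be any positive sequence. Algorithm 1 solves every admissible problem of this form if and only if (W1) holds.*

**Proof.** Assume (W1), and suppose that $x_n\not\to q$. Take $E$ from Lemma 7, and put
$$\Gamma_n=-\Phi_n(q)=\psi_1(y_n)-\min\psi_1+\lambda_n\big(\psi_2(w_n)-\min\psi_2\big)\ge0.$$
By (2), $[\theta\Gamma]<\infty$. Suppose that $\Gamma_j\to0$ along a subsequence of $E^1$. Since $\inf\lambda_n>0$, relations (1), (4) and weak lower semicontinuity would give a weak cluster point in $\mathrm{Sol}$, contrary to Lemma 7. Hence $\Gamma_j\ge\eta>0$ for all large $j\in E^1$. Since $\theta(J_1(n))>1$, we get $(\theta\Gamma)(J_1(n))\ge\eta$ for all large $n\in E$. Lemma 4 shows that $E$ is negligible, a contradiction.

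Conversely, take $C=\mathcal H_1$, $Q=\mathcal H_2$, $\psi_1=\frac12\|\cdot\|^2$, $\psi_2=0$, $S=I$ and $\mu_n=0$. Let $f\equiv a=x_0=x_1$, where $\|a\|=1$. Then $x_n=t_na$ with $t_n>0$, and
$$t_{n+1}=\alpha_n+\frac{(1-\alpha_n)t_n}{1+r_n}\ge t_n+\alpha_n-(\alpha_n+\theta_n)t_n.$$
If $t_n\to0$, summation gives $\alpha(J)\le o(1)(1+\theta(J))$ as $\min J\to\infty$. This implies (W1). $\square$

## 5. Examples

In this section, we apply the criteria to two explicit parameter choices, both of which violate (C4).

**Example 1.** *The dimension matters even for monotone parameters.* For $m=2,3,\dots$, let stage $m$ consist of $(m-1)!+m!$ steps with $r_n^2=1/m!$. Put $\alpha_n=1/m!$ on the first $(m-1)!$ steps and $\alpha_n=1/(m+1)!$ on the others.

Both sequences are nonincreasing. Stage $m$ has $\alpha$-sum $1/m+1/(m+1)$ and $\theta^2$-sum greater than $1$, so (C1) and (W2) hold. The indices with $\alpha_n=\theta_n^2$ carry more than half of the $\alpha$-sum of each stage, so (D) fails. Hence Algorithm 1 solves all admissible problems in finite dimension, but fails on some admissible problem in every infinite-dimensional space.

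**Example 2.** *Larger resolvent parameters can destroy convergence.* For $\tau>0$, let
$$\alpha_n=\frac1{n+1},\qquad r_n=\begin{cases}1,&n\text{ is a fourth power},\\ n^{-\tau},&\text{otherwise}.\end{cases}$$
The gap between $m^4$ and $(m+1)^4$ has length of order $m^3$, $\alpha$-sum of order $1/m$, and $\theta$-sum of order $m^{3-4\tau}$. An interval with bounded $\theta^2$-sum contains boundedly many fourth powers, so (W2) holds for every $\tau$.

*Case I: $\tau<1/2$.* Then $\alpha_n/\theta_n^2\to0$, and (D) holds.

*Case II: $1/2\le\tau<3/4$.* Let $E$ be the union of the middle thirds of the gaps. It is not negligible. Let $\phi$ equal $1$ on the middle halves, vanish at the fourth powers, and be linear in between. Since $m^{3-4\tau}\to\infty$, for each $L$ we have $\phi=1$ at all but finitely many points of $E^L$. On the $m$-th gap and its endpoints,
$$(\phi_{n+1}-\phi_n)^2+\theta_n^2\phi_n^2=O(m^{-6}+n^{-2\tau})=O(\alpha_n).$$
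Thus $\sup_L\mathrm{cap}(E^L)<\infty$, and (K) fails.

*Case III: $\tau\ge3/4$.* There is $L$ such that every $J_L(n)$ contains a fourth power. If $\mathrm{cap}(E^L)<\infty$, then $\sigma=\theta^2\mathbf 1_{E^L}$ satisfies $[\sigma]<\infty$, and $\sigma(J_L(n))\ge1$ for $n\in E$. By Lemma 4, $E$ is negligible. Hence (K\*) holds.

**Table 1.** Whether Algorithm 1 solves every admissible problem in Example 2.

| | $0<\tau<1/2$ | $1/2\le\tau<3/4$ | $\tau\ge3/4$ |
|---|---|---|---|
| $\dim\mathcal H_1<\infty$ | yes | yes | yes |
| $\dim\mathcal H_1=\infty$ | yes | no | yes |
| Split minimization, any dimension | yes | yes | yes |

## 6. Conclusions

We replaced the lower bound on the resolvent parameters in Song's theorem by criteria that apply to arbitrary positive sequences. They are necessary and sufficient for well-posed problems in infinite dimension, for all problems in finite dimension at least two, and for split minimization. Under (14), we also obtained an exact criterion for all problems in infinite dimension. It remains open to find one when both well-posedness and (14) are dropped.

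## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Takahashi, S.; Takahashi, W. Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. *J. Math. Anal. Appl.* **2007**, *331*, 506–515.
3. Kazmi, K.R.; Rizvi, S.H. Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem. *J. Egypt. Math. Soc.* **2013**, *21*, 44–51.
4. Jolaoso, L.O.; Karahan, I. A general alternative regularization method with line search technique for solving split equilibrium and fixed point problems in Hilbert spaces. *Comput. Appl. Math.* **2020**, *39*, 1–22.
5. Song, Y. Hybrid inertial accelerated algorithms for solving split equilibrium and fixed point problems. *Mathematics* **2021**, *9*, 2680.
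6. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
7. Brézis, H.; Lions, P.-L. Produits infinis de résolvantes. *Israel J. Math.* **1978**, *29*, 329–345.
8. Khatibzadeh, H.; Ranjbar, S. On the strong convergence of Halpern type proximal point algorithm. *J. Optim. Theory Appl.* **2013**, *158*, 385–396.
9. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
10. Maz'ya, V. *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*, 2nd ed.; Springer: Berlin, Germany, 2011.
11. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
12. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
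13. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
14. Takahashi, W. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **2017**, *24*, 1015–1028.
15. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
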